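# Stability of Uniqueness in Rational $L_1$ Approximation

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper is concerned with the perturbations under which a continuous function keeps a unique best rational approximation in the $L_1$ norm. Wolfe [10, Theorem 3] proved that uniqueness survives perturbations which are small in $C^1$, provided that the error has only simple interior zeros and the error functional has a positive definite second derivative. The $C^1$ topology enters because this derivative contains the slopes of the error at its zeros. We ask whether that topology is needed for the conclusion, or only for the proof.

The answer depends on the poles. Suppose that $f$ has just one best approximation $r$, and that $f\ne r$ almost everywhere. If all the poles of $r$ are real and simple (one may lie at infinity) and each satisfies a sign condition, then uniqueness survives every continuous perturbation which is small in $L_1$. Otherwise $f$ is, for every $k$, a uniform limit of polynomials having exactly $k$ best approximations (Theorem 2). When $f\in C^1$ and the zeros of the error are simple and interior, we also find the exact slope that a uniformly small perturbation needs in order to destroy uniqueness (Theorem 1). A trigonometric rational function has no real poles. It follows that in the periodic problem nonuniqueness is dense, and that a typical continuous function has infinitely many local best approximations (Theorem 3).

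The situation in $L_2$ is quite different. There uniqueness of best rational approximation holds on a dense open set [9], and curvature estimates give uniqueness near a smooth approximating manifold [2]. Particular functions with several best mean approximations were given by Lamprecht [7] and Dunham [4], and constructions with many local or several global best $L_2$ approximations are found in [3, 9]. Critical points of the $L_1$ error are the subject of [11], which we have not been able to consult. We know of no earlier characterization of stable uniqueness in $L_1$, and of no earlier result on the density of nonuniqueness.

Fix $m\ge0$ and $n\ge1$, and put $N=m+n+1$. Let $P_d$ be the space of real polynomials of degree at most $d$, and let
$$R=\{p/q: p\in P_m,\ q\in P_n,\ q>0\text{ on }[a,b]\}.$$
Best approximations are taken from $R$ in the norm $\|g\|=\int_a^b|g|\,dt$. We regard the members of $P_d$ as binary forms of degree $d$, so that a member of degree $d-j$ has a $j$-fold zero at $\infty$. If $u\in P_i$ and $w\in P_j$ have no common zero, then by Sylvester's theorem
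$$uP_{d-i}+wP_{d-j}=P_d\qquad(d\ge i+j).\tag{1}$$

Write $r=p/q\in R$ in lowest terms, with $q(a)=1$. We call $r$ *normal* if $\deg p=m$ or $\deg q=n$, that is, if $p$ and $q$ have no common zero as forms. Near a normal $r$ we use the coordinates
$$A(x)=\frac{p+\xi}{q+v},\qquad x=(\xi,v)\in P_m\times P_n,\quad v(a)=0.$$
For small $x$ the function $A(x)$ is again normal. By (1), the map
$$x\mapsto u_x=A'(0)x=(\xi q-pv)/q^2$$
is an isomorphism onto the $N$-dimensional Haar space $T(r)=P_{m+n}/q^2$.

The next three lemmas are essentially known.

**LEMMA 1.** *Let $f\in C[a,b]$, $r_\nu\in R$ and $\|f-r_\nu\|\to\operatorname{dist}(f,R)$. Then a subsequence converges in $L_1$ to a best approximation $r$ of $f$. If $r$ is normal, then along this subsequence $r_\nu=A(x_\nu)$ with $x_\nu\to0$.*

*Proof.* Write $r_\nu=p_\nu/q_\nu$ with $\|q_\nu\|_\infty=1$. The $p_\nu$ are bounded, so along a subsequence $p_\nu\to p^*$ and $q_\nu\to q^*\ne0$. By Fatou's lemma, $r=p^*/q^*$ satisfies $\|f-r\|\le\operatorname{dist}(f,R)$. Being integrable, $r$ has no pole in $[a,b]$, so it belongs to $R$ and is best. Since $f-r_\nu\to f-r$ almost everywhere and the norms converge, the convergence holds in $L_1$. If $r$ is normal, then $(p^*,q^*)$ is a nonzero constant multiple of $(p,q)$. ∎

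The lemma applies in particular to best approximations of functions tending to $f$ in $L_1$. It also shows that if $r$ is normal and is the only best approximation to $f$, then for each small ball $B$ about $0$,
$$\inf\{\|f-r'\|:r'\in R\setminus A(B)\}>\|f-r\|.\tag{2}$$
The case $f=r$ shows that $A(B)$ is an $L_1$ neighborhood of $r$ in $R$.

**LEMMA 2** (cf. [1, 4, 6]). *Let $r$ be a best approximation to $f\in C[a,b]$. If $f\ne r$ a.e., then $r$ is normal. If $r$ is normal, there is a measurable $\sigma$ with $|\sigma|\le1$ and $\sigma(f-r)=|f-r|$ which annihilates $T(r)$.*

*Proof.* If $r$ is not normal, then $r+c/(q(t)(t-z))\in R$ for all real $c$ and all $z<a$. If also $f\ne r$ a.e., differentiation at $c=0$ shows that $\operatorname{sgn}(f-r)/q$ annihilates every $1/(t-z)$. Expanding at $z=\infty$, we find that it annihilates all polynomials, which is impossible.

If $r$ is normal, then $A(sx)=r+su_x+O(s^2)$. Hence the convex function $s\mapsto\|f-r-su_x\|$ is least at $s=0$. Thus $0$ is best to $f-r$ from $T(r)$, and the Hahn–Banach theorem gives $\sigma$. ∎

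Let $e$ be continuous and nonzero a.e. A *crossing* of $e$ is a point of $(a,b)$ in every neighborhood of which $e$ takes both signs. If $\operatorname{sgn}e$ annihilates $P_{d-1}/w$, where $w$ is continuous and has no zero in $[a,b]$, then $e$ has at least $d$ crossings. Indeed, $\operatorname{sgn}e$ would otherwise agree a.e. with the sign of a member of $P_{d-1}$.

If $|\sigma|=1$ and $\sigma e=|e|$ a.e., then for any integrable $e$ and $u$,
$$\|e-u\|-\|e\|=-\int\sigma u+2\int(\sigma u-|e|)_+.\tag{3}$$
This gives a variant of the claim in the proof of [10, Theorem 2].

**LEMMA 3.** *Let $r$ be best to $f\in C[a,b]$, let $e=f-r\ne0$ a.e., and put $\sigma=\operatorname{sgn}e$. If $e_0$ is continuous and $0\le\sigma e_0<|e|$ a.e., then $r$ is the only best approximation to $r+e_0$.*

*Proof.* Let $r'\in R$ and $u=r'-r\ne0$. Then $u$ has at most $N-1$ zeros, while $e$ has at least $N$ crossings. Near a crossing at which $u\ne0$ there is a nonempty open set on which $\sigma u>|e|$. So the right side of (3), which is nonnegative, increases strictly when $e$ is replaced by $e_0$. ∎

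## CURVATURE

In this section $r=p/q$ is a best approximation to $f\in C[a,b]$, the error $e=f-r$ is nonzero a.e., and $\sigma=\operatorname{sgn}e$. Define
$$Q(v)=-\int_a^b\sigma\, r\,\frac{v^2}{q^2}\,dt\qquad(v\in P_n).\tag{4}$$
We use the same letter for a quadratic form and its bilinear form. Since $\sigma$ annihilates $T(r)$,
$$\int\sigma rw/q^2=0\qquad(w\in qP_n).\tag{5}$$
Hence $Q(q,\cdot)=0$, and we consider $Q$ as a form on $P_n/\mathbb Rq$, or equivalently on $\{v:v(a)=0\}$.

**DEFINITION.** The pair $(f,r)$ satisfies the *pole condition* if $q$ has $n$ distinct zeros in $\mathbb R\cup\{\infty\}$ and, for each of these zeros $\alpha$,
$$\int_a^b\operatorname{sgn}(f(t)-r(t))\,\frac{r(t)}{(t-\alpha)^2}\,dt<0.$$
For $\alpha=\infty$ the factor $(t-\alpha)^{-2}$ is to be read as $t^2$.

**LEMMA 4.** *The form $Q$ is positive definite if and only if the pole condition holds.*

*Proof.* For a zero $\alpha$ of $q$, put $v_\alpha=q/(t-\alpha)$, or $v_\alpha=tq$ if $\alpha=\infty$. Then $v_\alpha v_\beta\in qP_n$ (with complex coefficients allowed) if $\alpha\ne\beta$, and also if $\alpha=\beta$ is a multiple zero.

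By (5), a multiple zero in $\mathbb R\cup\{\infty\}$ gives $Q(v_\alpha)=0$, and a nonreal zero gives $Q(\operatorname{Re}v_\alpha)+Q(\operatorname{Im}v_\alpha)=0$. In neither case is $Q$ positive definite. In the remaining case the $v_\alpha$ form a $Q$-orthogonal basis of $P_n/\mathbb Rq$, and $-Q(v_\alpha)$ is the integral in the definition. ∎

*Remark* 1. Suppose that $e$ has exactly $N$ crossings, and let $\omega\in P_N$ have the sign $\sigma$. For a finite, real, simple zero $\alpha$ of $q$, write $pv_\alpha=\gamma\omega+(t-\alpha)w$ with $w\in P_{N-1}$. Then $\gamma=p(\alpha)q'(\alpha)/\omega(\alpha)$, and since $w/q^2\in T(r)$,
$$Q(v_\alpha)=-\frac{p(\alpha)q'(\alpha)}{\omega(\alpha)}\int_a^b\frac{|\omega(t)|}{q(t)^2(t-\alpha)}\,dt.\tag{6}$$
Thus the inequality at $\alpha$ says that the partial fraction of $r$ at $\alpha$ and the error have opposite signs near the endpoint nearest to $\alpha$.

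We next relate $Q$ to the functional $F(x)=\|f-A(x)\|$. Suppose that $f\in C^1[a,b]$ and that the zeros $t_1,\dots,t_K$ of $e$ are simple and interior. For small $x$, the function $f-A(x)$ has just $K$ zeros $\tau_j(x)$, all simple. Let $\sigma_x$ be its sign. Then $F'(x)h=-\int\sigma_xA'(x)h$, and differentiating the limits of integration gives Wolfe's formula
$$F''(x)(h,h)=2\sum_{j=1}^K\frac{(A'(x)h)(\tau_j(x))^2}{|(f-A(x))'(\tau_j(x))|}-\int\sigma_xA''(x)(h,h).\tag{7}$$
This is jointly continuous in $x$ and $f\in C^1$. (The factor $2$ is missing from [10, formula (1)]. The example $\int_{-1}^1|x-t|\,dt=1+x^2$, $|x|<1$, shows that it is needed.)

For $x=(\xi,v)$ and positive numbers $s_1,\dots,s_K$, put
$$H_s(x)=\sum_{j=1}^K\frac{u_x(t_j)^2}{s_j}+Q(v).\tag{8}$$
The sum is positive definite because $K\ge N$. Since $A''(0)(x,x)=2rv^2/q^2-2\xi v/q^2$, we have $F''(0)=2H_s$ with $s_j=|e'(t_j)|$.

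For functions which are not smooth, the following lemma replaces (7).

**LEMMA 5.** *Let $r$ be the only best approximation to $f$. Suppose that continuous functions $g_\nu$ tend to $f$ in $L_1$ and that each has two different best approximations. For large $\nu$ these are $A(x_\nu)$ and $A(y_\nu)$, with $x_\nu,y_\nu\to0$. Put*
$$y_\nu-x_\nu=(\xi_\nu,v_\nu),\qquad e_\nu=g_\nu-A(x_\nu),\qquad w_\nu=A(y_\nu)-A(x_\nu).$$
*Let $\sigma_\nu$ be given by Lemma 2 for $g_\nu$ and $A(x_\nu)$. Then*
$$Q(v_\nu)+\int D_\nu=o(|v_\nu|^2),\quad\text{where }\ D_\nu=|e_\nu-w_\nu|-\sigma_\nu(e_\nu-w_\nu)\ge0.\tag{9}$$

*Proof.* The first assertion follows from Lemma 1. The equality $\|e_\nu-w_\nu\|=\|e_\nu\|$ gives $\int D_\nu=\int\sigma_\nu w_\nu$. Let $q_\nu$ be the denominator of $A(x_\nu)$, and write $A(y_\nu)=\tilde p/\tilde q$ with $\tilde q=q_\nu+v_\nu$. Then
$$A(y_\nu)\frac{v_\nu^2}{q_\nu^2}-A(y_\nu)=\frac{\tilde p\,(\tilde q-2q_\nu)}{q_\nu^2}\in T(A(x_\nu)).$$
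The function $A(x_\nu)$ lies in the same space. Therefore
$$\int\sigma_\nu w_\nu=\int\sigma_\nu A(y_\nu)\,v_\nu^2/q_\nu^2 .$$
Since $e_\nu\to e$ in measure and $e\ne0$ a.e., we have $\sigma_\nu\to\sigma$ in $L_1$. The last integral is therefore $-Q(v_\nu)+o(|v_\nu|^2)$. ∎

## SLOPES

A uniformly small perturbation hardly changes $Q$, but it can shrink the sum in (8) by making the crossings steeper. Let $H^L$ denote the form (8) with $s_j=|e'(t_j)|+L$. Since $H^0=\frac12F''(0)$ is positive semidefinite, we may define
$$L^*=\sup\{L\ge0:H^L\text{ is positive semidefinite}\}.$$
Then $L^*>0$ exactly when $F''(0)$ is positive definite, and $L^*<\infty$ exactly when $Q$ takes a negative value.

**THEOREM 1.** *Let $f\in C^1[a,b]$ have just one best approximation $r$, and let all zeros of $e=f-r$ be simple and interior.*

(i) *If $0\le L<L^*$, there is a $\delta>0$ such that $g$ has a unique best approximation whenever $\|g-f\|_\infty<\delta$ and $g-f$ has Lipschitz constant at most $L$.*

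(ii) *If $L>L^*$, then for every $k\ge1$ and $\delta>0$ there is a polynomial $g$ with exactly $k$ best approximations such that*
$$\|g-f\|_\infty+\|g'-f'\|<\delta,\qquad\|g'-f'\|_\infty<L.$$

*Proof of* (i). The form $H^L$ is positive definite. If the assertion fails, we obtain a sequence as in Lemma 5 for which $g_\nu\to f$ uniformly and $g_\nu-f$ has Lipschitz constant at most $L$. Put $\rho_\nu=|y_\nu-x_\nu|$. We may assume that $(y_\nu-x_\nu)/\rho_\nu\to h=(\xi,v)$. Then $|h|=1$ and $w_\nu/\rho_\nu\to u_h$ uniformly.

Fix $\eta\in(0,1)$ and an index $j$ with $u_h(t_j)\ne0$, say $u_h(t_j)>0$. On a short fixed interval about $t_j$, and for large $\nu$, we have
$$w_\nu\ge\mu:=(1-\eta)u_h(t_j)\rho_\nu,$$
and $e_\nu$ has Lipschitz constant at most $\Lambda=|e'(t_j)|+L+\eta$. Since $e_\nu\to e$ uniformly and $\mu\to0$, there is a subinterval at whose ends $e_\nu$ has the values $0$ and $\mu$, and inside which $0<e_\nu<\mu$. There $D_\nu=2(w_\nu-e_\nu)$, so this subinterval contributes to $\int D_\nu$ at least
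$$2\int_0^{\mu/\Lambda}(\mu-\Lambda s)\,ds=\mu^2/\Lambda.$$
The case $u_h(t_j)<0$ is symmetric. Sum over $j$, divide (9) by $\rho_\nu^2$, and let $\nu\to\infty$ and then $\eta\to0$. This gives $H^L(h)\le0$, a contradiction.

*Proof of* (ii). We steepen the crossings until the minimum degenerates, and then split it into $k$ minima. Put $\kappa_i=\operatorname{sgn}e'(t_i)$ and fix $L'\in(L^*,L)$. For the functions $f_1,f_2,f_3$ constructed below, $F_1,F_2,F_3$ denote the corresponding functionals.

*Step 1. The slopes.* Replace $f$ by $r+\lambda e$, with $\lambda<1$ close to $1$. This change is arbitrarily small in $C^1$. By Lemma 3, $r$ remains the only best approximation. The new $H^0$ is positive definite, and the new $H^{L'}$ still takes a negative value.

Start with each $s_i$ slightly greater than $|e'(t_i)|$, so that $H_s$ is positive definite. Raise the $s_i$ one at a time toward $|e'(t_i)|+L'$, and stop when $H_s$ first becomes singular. Suppose this happens while $s_j$ is being raised, and put $\ell(x)=u_x(t_j)$. Then $H_s$ is positive semidefinite, and it is positive definite on $\ker\ell$. Its null space is therefore a line $\mathbb Rh$, and we normalize $h$ by $\ell(h)=\kappa_js_j$.

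*Step 2. A curve of local minima.* For $i\ne j$, put $f_1(t)=r(t)+\kappa_is_i(t-t_i)$ near $t_i$, and let $\tau_i(x)$ be the zero of $f_1-A(x)$ there. Let $\sigma_{x,\tau}$ be obtained from $\sigma$ by moving the jump at $t_i$ to $\tau_i(x)$ for $i\ne j$, and the jump at $t_j$ to $\tau$. The linear functional
$$G(x,\tau)=-\int\sigma_{x,\tau}A'(x)$$
depends smoothly on $(x,\tau)$ and vanishes at $(0,t_j)$. Its derivative at that point in the direction $(y,\theta)$ is the functional
$$z\mapsto2H_s(y,z)+2\bigl(\kappa_j\theta-\ell(y)/s_j\bigr)\ell(z).$$
Testing first with $z=h$, we see that this functional vanishes if and only if $y=\theta h$. In particular, $\partial G/\partial x$ is invertible. The implicit function theorem gives a smooth curve $x(\tau)$ with
$$G(x(\tau),\tau)=0,\qquad x(t_j)=0,\qquad x'(t_j)=h.$$

Define $f_1(\tau)=A(x(\tau))(\tau)$ for $\tau$ near $t_j$. Then $f_1-r$ vanishes at $t_j$ with derivative $\ell(h)=\kappa_js_j$. Since $s_i>|e'(t_i)|$ for all $i$, we can join these pieces to $f$ by a partition of unity and obtain $f_1\in C^1[a,b]$ with $\sigma(f_1-r)\ge|e|$.

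Let $\tau_j(x)$ be the zero of $f_1-A(x)$ near $t_j$. Then $\tau_j(x(\tau))=\tau$ and $F_1'(x)=G(x,\tau_j(x))$. So the curve consists of critical points of $F_1$, and $F_1$ is constant on it. Each small $x$ can be written uniquely as $x(\tau)+y$ with $\tau$ near $t_j$ and $y\in\ker\ell$. Since $F_1''(0)=2H_s$, Taylor's formula gives
$$F_1(x(\tau)+y)\ge F_1(0)+c|y|^2\qquad(c>0)\tag{10}$$
on a small ball $B$ about $0$. Choose a short interval $J$ about $t_j$, and shrink $B$ so that for all $x\in B$ we have $\tau_j(x)\in J$ and $\kappa_j(f_1-A(x))'\ge s_j/2$ on $J$.

*Step 3. Localization.* Let $\chi_0$ be smooth, with $0\le\chi_0\le1$, $|\chi_0'|\le1$, $\chi_0=1$ on $(-\infty,-2]$ and $\chi_0=0$ on $[0,\infty)$. For small $\eta>0$ put
$$\chi(t)=\sum_i\chi_0\Bigl(\eta\log\frac{|t-t_i|}{\eta}\Bigr),\qquad f_2=f+\chi\,(f_1-f).$$
Then $\chi=1$ near each $t_i$, the support of $\chi$ lies within $\eta$ of these points, and $|(t-t_i)\chi'(t)|\le\eta$ for $|t-t_i|\le\eta$. As $\eta\to0$, it follows that
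$$\|f_2-f\|_\infty+\|f_2'-f'\|\to0,\qquad\limsup\|f_2'-f'\|_\infty\le L'.$$
Fix $\eta$ so small that $f_2$ satisfies the two inequalities of (ii) with respect to the original $f$, and that (2) holds with $f_2$ in place of $f$. All later changes will be arbitrarily small in $C^1$.

We have $|e|\le\sigma(f_2-r)\le\sigma(f_1-r)$, and $f_2=f_1$ near the $t_i$. Hence (3) gives
$$F_2(x)-F_2(0)\ge F_1(x)-F_1(0)\qquad(x\in B),\tag{11}$$
with equality on a smaller open ball $B_0$ about $0$. We take $B_0$ so small that $f_2-A(x)$ has only simple interior zeros for $x\in B_0$.

*Step 4. Splitting.* Let $J_0\subset J$ be an interval about $t_j$ on which $f_2=f_1$ and $x(\tau)\in B_0$. Choose a smooth $\psi$, supported in the interior of $J_0$, whose minimum $-1$ is attained at exactly $k$ points $\theta_1,\dots,\theta_k$, with $\psi''(\theta_i)>0$. For small $\varepsilon>0$ put
$$f_3=f_2-\varepsilon\kappa_j\psi'.$$
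If $x\in B$, the sign of $f_2-A(x)$ on $J_0$ is $\kappa_j\operatorname{sgn}(t-\tau_j(x))$. Integrate $f_3-A(x)$ against $\operatorname{sgn}(f_2-A(x))$ over $[a,b]$, and use (11) and (10). This gives
$$F_3(x)-F_2(0)\ \ge\ F_1(x)-F_1(0)+2\varepsilon\psi(\tau_j(x))\ \ge\ -2\varepsilon.\tag{12}$$

The second inequality is an equality exactly at the points $x_i=x(\theta_i)$. So is the first at these points. Indeed, for small $\varepsilon$ the function $\kappa_j(f_3-A(x_i))$ has positive derivative on $J_0$ and vanishes at $\theta_i$, so that $f_3-A(x_i)$ has the same sign and the same simple zeros as $f_2-A(x_i)$. For small $\varepsilon$, (2) excludes best approximations outside $A(B)$. Thus the best approximations to $f_3$ are exactly $A(x_1),\dots,A(x_k)$.

Moreover, $F_3''(x_i)$ is positive definite. By (10), $F_1''(x_i)$ is positive semidefinite, and its null space is the tangent line of the curve. The second derivative of $\psi\circ\tau_j$ at $x_i$ is positive semidefinite and is positive on that line. By (12), $F_3''(x_i)$ dominates $F_1''(x_i)+2\varepsilon(\psi\circ\tau_j)''(x_i)$.

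*Step 5. Passage to a polynomial.* By (7) and Lemma 1 there are disjoint closed balls $B_i$ about the $x_i$ with the following property. For every $g$ sufficiently near $f_3$ in $C^1$, the functional $\|g-A(x)\|$ is strictly convex on each $B_i$, and all best approximations to $g$ lie in $\bigcup A(B_i)$. Put
$$V_i(g)=\min_{x\in B_i}\|g-A(x)\|.$$
It remains to find a polynomial $g$ near $f_3$ for which the $V_i(g)$ are all equal.

Let $V$ be the common value of the $V_i(f_3)$, and let $\sigma_i=\operatorname{sgn}(f_3-A(x_i))$. For any $x$ and $w$,
$$\int w\operatorname{sgn}(f_3-A(x))\le\|f_3+w-A(x)\|-F_3(x)\le\int w\operatorname{sgn}(f_3+w-A(x)).$$
Use the right inequality at $x_i$. Use the left one at a minimizer in $B_i$ for $f_3+w$, which tends to $x_i$ as $w\to0$. We obtain
$$V_i(f_3+w)=V+\int\sigma_iw+o(\|w\|_\infty).$$

The $\sigma_i$ are linearly independent, since only $\sigma_i$ jumps at $\theta_i$. Hence there are polynomials $w_c$, depending linearly on $c\in\mathbb R^k$, with $\int\sigma_iw_c=c_i$. For small $\rho$ we have $|V_i(f_3+w_c)-V-c_i|\le\rho/2$ on the cube $\max|c_i|\le\rho$. Choose a polynomial $g_0$ close to $f_3$ in $C^1$, with $\|g_0-f_3\|\le\rho/2$. Then the continuous map
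$$c\mapsto\bigl(c_i+V-V_i(g_0+w_c)\bigr)_{i=1}^k$$
sends the cube into itself. By Brouwer's theorem it has a fixed point $c$, and $g=g_0+w_c$ is the required polynomial. ∎

*Remark* 2. Under the hypotheses of Theorem 1, positive definiteness of $F''(0)$ is thus necessary, as well as sufficient, for uniqueness on a $C^1$ neighborhood of $f$. If $Q$ takes a negative value, the polynomials in (ii) converge to $f$ as $\delta\to0$ in every Sobolev norm $W^{1,p}$ with $p<\infty$, and in every Hölder norm of exponent less than $1$. For such $f$, none of these norms can replace the $C^1$ norm in Wolfe's theorem.

## UNIQUENESS

We now drop all smoothness assumptions. We must also deal with the borderline case in which $Q$ is semidefinite and singular. The next lemma does both.

**LEMMA 6.** *Let $r$ be best to $f\in C[a,b]$, let $e=f-r\ne0$ a.e., and suppose that $Q$ is not positive definite. Then $f$ is a uniform limit of $C^\infty$ functions which have $r$ as their only best approximation, whose errors have only simple interior zeros, and whose forms (4) take negative values.*

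*Proof.* Fix $\delta>0$ and put $\sigma=\operatorname{sgn}e$. A sufficiently fine mollification $e_0$ of $\sigma(|e|-2\delta)_+$ vanishes where $|e|\le\delta$ and satisfies
$$0\le\sigma e_0<|e|\ \text{ a.e.},\qquad\|e-e_0\|_\infty\le3\delta.$$
Let $J\subset\{|e|<\delta\}$ be a finite union of closed intervals whose interior relative to $[a,b]$ contains every zero of $e$. Let $\Phi$ be the set of measurable $\varphi$ with $|\varphi|\le1$ and $\varphi=\sigma$ off $J$. Write $Q_\varphi$ for (4) with $\varphi$ in place of $\sigma$.

CLAIM. *Some $\varphi\in\Phi$ annihilates $T(r)$ and is such that $Q_\varphi$ takes a negative value.*

If $Q$ takes a negative value, choose $\varphi=\sigma$. Otherwise there is a $v\in P_n\setminus\mathbb Rq$ with $Q(v,\cdot)=0$. Then $\sigma$ annihilates
$$T'=T(r)+rvP_n/q^2=(qP_{m+n}+pvP_n)/q^3.$$
Divide the forms $q$ and $v$ by their greatest common divisor. This leaves coprime forms $q_1,v_1$ of a degree $n_1$ with $1\le n_1\le n$. As $q_1$ and $pv_1$ have no common zero, (1) gives
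$$T'=P_{m+n+n_1}/(q^2q_1).$$
Consequently $e$ has at least $N+n_1$ crossings, all interior to $J$. If $w\in T'$ and $\sigma w\ge0$ a.e. on $J$, then $w$ vanishes at each crossing, and so $w=0$.

The functionals $w\mapsto\int\varphi w$ on $T'$, for $\varphi\in\Phi$, form a convex set containing $0$. If $0$ were a boundary point, some nonzero $w\in T'$ would satisfy $\int\varphi w\le\int\sigma w$ for all $\varphi\in\Phi$. This would mean that $\sigma w=|w|$ a.e. on $J$, which we have excluded. So all sufficiently small functionals occur.

Take a small nonzero functional which vanishes on $T(r)$, and choose its sign so that the corresponding $\varphi$ has $Q_\varphi(v)\le0$. By the definition of $T'$ we have $Q_\varphi(v,\cdot)\ne0$. Hence $Q_\varphi$ is not positive semidefinite, and the claim is proved.

We replace $\varphi$ by a step function, using a classical argument from the Markov moment problem [5]. Let $W=P_{m+2n}/q^3$, which contains $T(r)$ and all the functions $rv^2/q^2$. Let $w_0\notin W$ be analytic on $[a,b]$. Among the members of $\Phi$ having the same moments on $W$ as $\varphi$, let $\tilde\sigma$ maximize the integral against $w_0$; it exists by weak\* compactness. Its moments on $W+\mathbb Rw_0$ form a boundary point of the set of such moments of members of $\Phi$. A supporting hyperplane gives a nonzero analytic $w$ with $\tilde\sigma=\operatorname{sgn}w$ a.e. on $J$.

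Thus $\tilde\sigma$ is a step function with values $\pm1$ and finitely many jumps, all in $J$. It annihilates $T(r)$, so it has at least $N$ jumps. Also $Q_{\tilde\sigma}=Q_\varphi$. Let $\omega$ be a polynomial with the sign $\tilde\sigma$ whose only zeros are simple zeros at the jumps, and put
$$f_\varepsilon=r+e_0+\varepsilon\omega\qquad(\varepsilon>0).$$
The error $f_\varepsilon-r$ has the sign $\tilde\sigma$, vanishes only at the jumps, and equals $\varepsilon\omega$ near them. It remains to show that $r$ is the only best approximation to $f_\varepsilon$ for small $\varepsilon$.

Suppose not. By Lemmas 3 and 1, along a sequence $\varepsilon\to0$ there are best approximations $A(x)$ with $0\ne x\to0$. Put $u=A(x)-r=u_x+O(|x|^2)$. Then $\int\tilde\sigma u=O(|x|^2)$. Since there are at least $N$ jumps, we have $\tilde\sigma u\ge c|x|$ on an interval of fixed length adjoining one of them, where $c>0$ is fixed. On that interval $|f_\varepsilon-r|$ is at most a constant times $\varepsilon$ times the distance to the jump. By (3),
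$$0\ge\|f_\varepsilon-A(x)\|-\|f_\varepsilon-r\|\ge c'\min(|x|,|x|^2/\varepsilon)-C|x|^2$$
with fixed positive $c'$ and $C$. This is impossible when $x$ and $\varepsilon$ are small. ∎

We can now answer the question of the introduction.

**THEOREM 2.** *Let $r$ be a best approximation to $f\in C[a,b]$, with $f\ne r$ a.e.*

(i) *If the pole condition holds and $r$ is the only best approximation, then every continuous function sufficiently close to $f$ in $L_1$ has a unique best approximation.*

(ii) *If the pole condition fails, then for every $k\ge1$ the function $f$ is a uniform limit of polynomials having exactly $k$ best approximations.*

*In particular, such an $f$ is interior, in the uniform norm, to the set of continuous functions with a unique best approximation if and only if $r$ is its only best approximation and the pole condition holds.*

*Proof.* (i) By Lemma 4, $Q$ is positive definite. If the assertion were false, Lemma 5 would apply, and (9) would force $v_\nu=0$ for large $\nu$. The two best approximations to $g_\nu$ would then have the same denominator $q_\nu$, and both would be best from the Haar space $P_m/q_\nu$. This contradicts the Jackson–Krein theorem, which states that a continuous function on an interval has only one best $L_1$ approximation from a Haar space (see [8]).

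(ii) By Lemma 4, $Q$ is not positive definite. The functions given by Lemma 6 satisfy the hypotheses of Theorem 1 with $L^*<\infty$. Apply Theorem 1(ii) to them. ∎

The hypothesis $f\ne r$ a.e. holds automatically if $f$ is analytic on $[a,b]$ and $f\notin R$, and so for all polynomials of degree greater than $m$. In the following corollaries $C[a,b]$ carries the uniform norm.

**COROLLARY 1.** *In case* (ii), *$f$ lies in the closure of an open subset of $C[a,b]$ in which, for each $k\ge1$, the polynomials with exactly $k$ best approximations are dense.*

*Proof.* Let $\tilde f$ be one of the functions of Lemma 6. If polynomials of degree greater than $m$ tend to $\tilde f$, then their best approximations tend to $r$ in the coordinates $x$, and the signs of their errors converge in $L_1$. Hence for all such polynomials in a neighborhood of $\tilde f$ the form (4) takes a negative value. Theorem 2(ii) applies to each of them. ∎

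**COROLLARY 2.** *Every $f$ in a residual subset of $C[a,b]$ has a unique best approximation $r$, satisfies $f\ne r$ a.e., and has the following property: either the pole condition holds, or $r$ is a uniform limit of other local best approximations to $f$.*

*Proof.* The set $R$ is a countable union of compact subsets of $C[a,b]$. The functions which agree with some member of one of these subsets on a set of measure at least $1/i$ form a closed set. It contains no polynomial of degree greater than $m$, so it is nowhere dense. The functions whose set of best approximations has $L_1$ diameter less than $1/i$ form a set which is open by Lemma 1 and dense by Lemma 3. Thus the first two properties hold on a residual set.

Let $O_i$ be the interior of the set of functions having two different local best approximations, each within uniform distance $1/i$ of every best approximation. Suppose that $g$ has exactly two best approximations, both normal and less than $1/i$ apart. Surround them by small disjoint closed coordinate balls. For every function near $g$, the error attains its minimum over each ball in the interior, and all best approximations lie in the two balls. Hence $g\in O_i$.

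By Theorem 2(ii) with $k=2$ and Lemma 1, every $f$ in our residual set which violates the pole condition lies in the closure of each $O_i$. Remove the boundaries of the $O_i$, which are nowhere dense. Each remaining such $f$ lies in every $O_i$. ∎

In the periodic problem the stable alternative disappears.

**THEOREM 3.** *Let $m\ge0$ and $n\ge1$. Consider approximation in $L_1[0,2\pi]$ by quotients $p/q$ of real trigonometric polynomials of degrees at most $m$ and $n$, with $q>0$. For every $k\ge1$, the trigonometric polynomials having exactly $k$ best approximations are uniformly dense in the space $C_{2\pi}$ of continuous periodic functions. Every function in a residual subset of $C_{2\pi}$ has a unique best approximation, which is a uniform limit of other local best approximations.*

*Proof.* A trigonometric polynomial of degree at most $d$ is a real binary form of degree $2d$ in $\cos(t/2)$ and $\sin(t/2)$. With $2m,2n$ in place of $m,n$, and arcs in place of intervals, the proofs of Lemmas 1–3, Theorem 1(ii) and Lemma 6 apply with the following changes.

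(a) In Lemma 1 we have $q^*\ge0$. Its real zeros therefore have even order, and cancelling them leaves trigonometric polynomials.

(b) In Lemma 2, replace $t-z$ by $1-2\rho\cos(t-\theta)+\rho^2$, with $0\le\rho<1$. The conclusion is then that the Poisson integral of $\operatorname{sgn}(f-r)/q$ vanishes, which is again impossible.

(c) A periodic step function with values $\pm1$ has an even number $2d$ of jumps $t_j$. It is the sign of the trigonometric polynomial $\pm\prod\sin\frac12(t-t_j)$ of degree $d$. This gives both the count of crossings and the function $\omega$ in Lemma 6.

(d) The form $q_1$ in Lemma 6 has no real zero, so its degree $n_1$ is even.

Now $Q$ is never positive definite. Since $q$ has no real zero, we can write $q=\lambda\bar\lambda q_0$, where $\lambda$ is a linear form not proportional to $\bar\lambda$. The complex form $v=\lambda^2q_0$ is not a multiple of $q$, and $|v|^2=q^2$. Therefore
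$$Q(\operatorname{Re}v)+Q(\operatorname{Im}v)=Q(q)=0.$$
So Lemma 6, followed by Theorem 1(ii), applies whenever $f\ne r$ a.e. This includes all trigonometric polynomials of degree greater than $m$, and proves the first assertion. The proof of Corollary 2 then gives the second. ∎

We close with two examples on an interval.

**EXAMPLE 1.** Let $f(t)=e^t$, with $[a,b]$ and $m$ arbitrary and $n\ge2$. We show that every best approximation $p/q$ violates the pole condition.

The function $E=qe^t-p$ has at most $\deg p+\deg q+1$ real zeros, counted with multiplicity, and it has at least $N$ crossings in $(a,b)$. Hence $\deg q=n$, and $E=\omega E_1$, where $\omega$ is as in Remark 1 and $E_1>0$ on $\mathbb R$. Suppose that the pole condition holds. At a zero $\alpha$ of $q$ we have $p(\alpha)=-E(\alpha)$, so (6) gives $q'(\alpha)/(a-\alpha)>0$. Since $q'$ alternates in sign at consecutive simple zeros, at most one zero lies on each side of $[a,b]$. Thus $n=2$, and the zeros of $q$ are more than $b-a$ apart.

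With $D=d/dt$, Rolle's theorem shows that $e^{-t}E^{(m+1)}=(1+D)^{m+1}q$ has two zeros in $(a,b)$. But
$$(1+D)\bigl((t-c)^2-\Delta\bigr)=(t-c+1)^2-(\Delta+1),$$
so each application of $1+D$ moves the zeros farther apart. This is a contradiction. Therefore, for $n\ge2$ and every $k$, the exponential function is a uniform limit of polynomials with exactly $k$ best approximations.

**EXAMPLE 2.** Take the family of [10, Example 2], so that $m=0$, $n=1$ and $[a,b]=[-1,1]$. Let
$$f(t)=1+\beta(t^2-\tfrac14),$$
with $\beta\ne0$ small. The sign of $t^2-\frac14$ annihilates $T(1)=P_1$. The last paragraph of the proof of Lemma 6, with $e_0=0$, shows that $r=1$ is the only best approximation. Its denominator has a simple zero at $\infty$, and $\int\sigma t^2\,dt=\frac12\operatorname{sgn}\beta$. Writing $u_x=c-yt$, we find
$$H^L(x)=\frac{2c^2+\frac12y^2}{|\beta|+L}-\tfrac12y^2\operatorname{sgn}\beta .$$

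For $\beta<0$ the pole condition holds, and uniqueness survives every continuous perturbation which is small in $L_1$. For $\beta>0$ we have $L^*=1-\beta$. Uniqueness then survives all sufficiently small uniform perturbations with a given Lipschitz bound below $1-\beta$, while for any bound above $1-\beta$ there are arbitrarily small perturbations which produce any prescribed finite number of best approximations.
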